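# HOW MANY TASKS CAN ORTHOGONAL LOW-RANK UPDATES LEARN? SHARP WORST-CASE LIMITS FOR A LINEAR LAYER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The continual fine-tuning method PROTEUS adapts to each task with two components: a recombination of frozen rank-one directions, and a new rank-$r$ update that must be Frobenius-orthogonal to all earlier updates. Each task adds only one scalar constraint, which suggests that a $p\times q$ layer has room for $pq$ tasks. We show that the worst-case limits are much smaller. We study one linear layer with squared loss, isotropic inputs, exact orthogonality and $r\ge2$, and we ask what fraction of a rank-one task remains learnable after $k$ earlier tasks. In the worst case over dimensions, earlier updates and their factorizations, this fraction (i) equals $1$ exactly when $k<r$, (ii) equals $(2+o(1))/\sqrt k$ when $r\ll k\ll r^2$, and (iii) has infimum $0$ exactly when $k\ge r(r+3)/2$. For $2\le r<\min(p,q)$, we also construct $r(p+q-r)$ real orthogonal updates after which no nonzero update is admissible. This number is optimal over the complex field, which extends the theory of minimal unextendible product bases to every higher Schmidt rank. Over the reals it is optimal within a factor of two, and exactly optimal for infinitely many layer shapes.

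## 1 INTRODUCTION

Continual fine-tuning adapts a frozen pre-trained model to tasks that arrive one after another. A common design learns one low-rank (LoRA) update per task (Hu et al., 2021) and keeps the updates apart through orthogonality. Each orthogonality constraint removes options from later tasks, so such designs must eventually lose plasticity, the ability to fit a new task.

When the constraint acts on subspaces, the loss is easy to see. O-LoRA (Wang et al., 2023), for example, asks different updates to occupy orthogonal $r$-dimensional subspaces. If this is enforced exactly in $\mathbb R^q$, then at most $q/r$ tasks fit.

PROTEUS (Le et al., 2026) makes a milder demand. Its retrieval analysis allows exponentially many tasks, provided that their representation clusters are well separated. To encourage separation, it requires only that each new update have zero Frobenius inner product with every earlier one. It also lets the new task reuse all earlier rank-one directions with learnable coefficients. The design appears to cost nothing, because the reusable directions span everything that the constraints forbid.

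This argument overlooks the rank budget. Projecting a low-rank target away from the earlier updates can raise its rank, and the result may then be out of reach.

**Contribution.** We determine how long this adaptation rule is guaranteed to work. All results concern a single layer, exact orthogonality, rank $r\ge2$ and worst-case earlier tasks. The first two use squared loss with isotropic inputs.

**1. Two Dimension-Free Thresholds.** Every rank-one task can be fitted exactly after $k$ earlier tasks if and only if $k<r$. Some positive fraction of it is guaranteed if and only if $k<r(r+3)/2$. At the rank $r=4$ used by Le et al., the optimal solution for the fifteenth task can be to learn nothing (Section 3.1).

**2. A Square-Root Law.** For $r\ll k\ll r^2$, the guaranteed fraction is $(2+o(1))/\sqrt k$. The hard instances consist of well-conditioned updates (Section 3.1).

**3. The Earliest Saturation.** For $r<\min(p,q)$, some sequence of $r(p+q-r)$ tasks leaves no nonzero admissible update. Over $\mathbb C$ no shorter sequence does. Over $\mathbb R$ we prove the same for an infinite family of shapes, and a bound within a factor of two for all shapes (Section 3.2).

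## 2 PROBLEM FORMULATION AND EXISTING LITERATURE

**Problem Formulation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $e_i$ for standard basis vectors, and $E_{ab}=e_ae_b^\top$.

A *history* of length $k$ and width $m\le r$ consists of factors $B_i\in\mathbb R^{p\times m}$ and $A_i\in\mathbb R^{q\times m}$, $i\in[k]$, whose updates $M_i=B_iA_i^\top$ are pairwise orthogonal. The default width is $m=r$. The *frozen directions* are the $km$ outer products of corresponding columns of $B_i$ and $A_i$. Let $\mathcal K$ be their span, and let $\mathcal L=\operatorname{span}\{M_i\}\subseteq\mathcal K$. A factorization is *balanced* if $B_i^\top B_i=A_i^\top A_i$.

A new task asks the layer to move from $W_0$ to $W_0+T$. With isotropic inputs, the squared loss of an adaptation $\Delta$ is $\|T-\Delta\|^2$. The training problem in Eq. 11 of Le et al. (2026) becomes

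$$\min_{S,N}\ \Big\|T-\sum_{i=1}^kB_iS_iA_i^\top-N\Big\|^2+\lambda\big(\alpha\|S\|_1+(1-\alpha)\|S\|_2\big)\quad\text{s.t.}\quad \operatorname{rank}N\le r,\ \ N\perp\mathcal L. \tag{1}$$

Here each $S_i$ is diagonal and $S$ collects their entries. Every history can arise from this rule: if task $i$ has target $M_i$, then $(S,N)=(0,M_i)$ is a global minimizer, however it is factored.

The feasible adaptations form the set

$$\mathcal F=\{H+N:\ H\in\mathcal K,\ \operatorname{rank}N\le r,\ N\perp\mathcal L\},$$

which is closed under scalar multiplication. For $\|T\|=1$, the largest fraction of the loss that can be removed is

$$\operatorname{gain}(T)=\sup_{\Delta\in\mathcal F}\big(2\langle\Delta,T\rangle-\|\Delta\|^2\big)=\sup_{\Delta\in\mathcal F,\ \|\Delta\|\le1}\langle\Delta,T\rangle^2. \tag{2}$$

This is the optimal improvement at $\lambda=0$, and it bounds the improvement for every $\lambda$. Padding a history and target with zero rows and columns leaves the gain unchanged, because restriction to the original submatrix preserves feasibility.

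**Existing Literature.** Three lines of work are closest to ours.

**1. Orthogonality in Continual Learning.** GPM (Saha et al., 2021), O-LoRA (Wang et al., 2023) and InfLoRA (Liang & Li, 2024) separate tasks by subspaces. COLORS (2026) relates the capacity of a subspace design to the coherence of its tasks. Problem (1) is different, since it imposes one equation per task on a nonconvex set. A revised version of Le et al. (2026) replaces this constraint by a penalty on one factor. We analyze the original constraint.

**2. Low Rank under Linear Constraints.** Barvinok (1995) and Pataki (1998) bound the rank of extreme solutions of semidefinite programs. Tantipongpipat et al. (2019) adapt the bound to matrices with eigenvalues in $[0,1]$, and we use their extreme-point argument. An affine space of matrices of rank greater than $r$ has codimension at least $\binom{r+2}2$, and unitriangular matrices attain this bound (see de Seguins Pazzis, 2012). Our threshold $r(r+3)/2$ inherits its value from these facts. We add its realization by orthogonal low-rank updates in the presence of transfer, and the sharp loss below the threshold.

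**3. Unextendible Bases.** An unextendible product basis is an incomplete orthogonal family of rank-one matrices to which no further rank-one matrix is orthogonal (Bennett et al., 1999). Alon & Lovász (2001) and Chen & Johnston (2015) determined the smallest maximal orthogonal family of complex rank-one matrices. For $p,q\ge2$ it has size $pq$ if $\min(p,q)=2$, size $p+q$ if $p,q\ge4$ are both even, and size $p+q-1$ otherwise. For higher rank, Cubitt et al. (2008) showed that $r(p+q-r)$ linear constraints are necessary and sufficient to exclude all nonzero complex matrices of rank at most $r$. Their constraint matrices need not have low rank. To our knowledge, the minimum for orthogonal families of rank at most $r$ was not known in general for $r\ge2$.

**Overview of our approach.** Our guarantees come from rounding a convex relaxation of the rank constraint. The hard instances must also defeat the transfer term, which can cancel arbitrarily large parts of $N$. The saturating family is obtained by deforming a simpler, non-orthogonal system of constraints.

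## 3 SHARP LIMITS OF ORTHOGONAL LOW-RANK ADAPTATION

This section first asks when a particular simple task becomes hard to learn (Section 3.1). It then asks when all new updates become inadmissible (Section 3.2).

### 3.1 THREE REGIMES OF PLASTICITY

**I. Intuition.** The learner can satisfy a constraint in two ways. It can place a frozen direction inside $N$ and subtract it again through transfer. This costs one unit of rank per constraint and no accuracy. Alternatively, it can satisfy about $r^2/2$ constraints at once with a rank-$r$ correction, which costs accuracy. These two mechanisms give two thresholds.

**II. Results.** We test the learner on rank-one tasks, all of which unconstrained LoRA fits exactly.

**Definition 3.1** (Guaranteed Plasticity). Let $\pi_m(k,r)$ be the infimum of $\operatorname{gain}(T)$ over all $p,q$, all histories of length $k$ and width $m$, and all rank-one $T$ with $\|T\|=1$. Write $\pi(k,r)=\pi_r(k,r)$.

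Since zero updates are allowed, $\pi_m(k,r)$ is non-increasing in $k$.

**Theorem 3.2.** *[Two Thresholds] Let $r\ge2$ and $k\ge1$.*

*(a) $\pi(k,r)=1$ if and only if $k<r$. In that case $\mathcal F$ contains every rank-one matrix.*

*(b) If $k<r(r+3)/2$, then $\pi(k,r)\ge1/(1+\sqrt{kr})$. Otherwise $\pi(k,r)=0$.*

*(c) Let $p,q>r$, $\lambda>0$ and $0<\alpha\le1$. There are $r(r+3)/2$ orthogonal updates of rank at most $r$ and a unit rank-one target such that, for every balanced factorization of the updates, the unique minimizer of (1) is $S=0$, $N=0$.*

See Appendix A for the proof. Part (c) shows that the failure occurs for the penalized objective itself, in arbitrarily wide layers. The next result describes the range between the thresholds.

**Theorem 3.3.** *[Square-Root Law] Let $1\le m\le r$, and let $s_k$ be the largest integer with $s_k(s_k+1)/2\le k+1$. If $s_k<r$, then*

$$\pi_m(k,r)\ \ge\ \min\left\{1,\ \frac{2}{1+\sqrt{km/(r-s_k)}}\right\}. \tag{3}$$

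*If $k/r\to\infty$ and $k/r^2\to0$, then uniformly in $m$,*

$$\pi_m(k,r)=(2+o(1))\sqrt{\frac r{km}},\qquad\text{and in particular}\qquad\pi(k,r)=\frac{2+o(1)}{\sqrt k}. \tag{4}$$

See Appendices A and B for the proof. In the hard instances for (4), the factorizations are balanced and every nonzero singular value of every update is $1+o(1)$.

### 3.2 THE EARLIEST SATURATION

**Definition 3.4** (Saturation Number). Let $\mathbb F\in\{\mathbb R,\mathbb C\}$. A family of pairwise orthogonal matrices in $\mathbb F^{p\times q}$, each of rank at most $r$, is *saturated* if no nonzero matrix of rank at most $r$ is orthogonal to all of them. Let $J_{\mathbb F}(p,q,r)$ be the smallest size of a saturated family.

Once a history is saturated, every later task has $N=0$ and can only recombine old directions.

**Theorem 3.5.** *[Earliest Saturation] Let $2\le r<\min(p,q)$.*

*(a) There is a family of $r(p+q-r)$ real matrices that is saturated over both $\mathbb R$ and $\mathbb C$.*

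*(b) $J_{\mathbb C}(p,q,r)=r(p+q-r)$, and $r\max(p,q)\le J_{\mathbb R}(p,q,r)\le r(p+q-r)$.*

*(c) Let $r<p'\le p$ and $r<q'\le q$, and suppose that $p'-r$ is divisible by a power of two that is at least $q'$. Then $J_{\mathbb R}(p,q,r)\ge r(p'+q'-r)$. In particular, $J_{\mathbb R}(p,q,r)=r(p+q-r)$ if $(p,q)$ itself satisfies this condition.*

See Appendix C for the proof. Thus the parity exceptions of the complex rank-one case disappear for every $r\ge2$.

The difficulty in (a) is the size of the family. Fixing one factor of a new matrix and solving linear equations for the other is guaranteed to work for only $r\max(p,q)$ steps. We need up to twice as many matrices, and none of their constraints may be wasted.

## 4 IMPLICATIONS FOR ALGORITHM DESIGN

The following consequences hold in the worst-case model of Section 2.

**1. The Rank Must Grow with the Stream.** Rank $k+1$ suffices for full plasticity after $k$ tasks. If $2\le r=o(k)$, then $\pi(k,r)\to0$. This follows from Theorem 3.2(b) when $r$ is bounded, and from (4) and monotonicity in $k$ when $r\to\infty$. A constant guarantee therefore requires rank of order $k$, and a merely positive guarantee requires rank about $\sqrt{2k}$.

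**2. Richer Transfer Does Not Remove the Decay.** One could re-factor each frozen update within its own row and column spaces, or learn full matrices $S_i$. Neither change affects a history of width one. Taking $m=1$ in (4) shows that such variants guarantee at most $(2+o(1))\sqrt{r/k}$ when $r\ll k\ll r^2$.

**3. The Thresholds Are Small.** Table 1 evaluates our results for a $768\times768$ matrix at rank $4$, a configuration of Le et al. (2026). Their experiments contain up to $100$ tasks.

Table 1: Limits for $p=q=768$ and $r=4$.

| Event | Number of earlier tasks |
|---|---|
| A rank-one task can first fail to be fitted exactly | 4 |
| A rank-one task can first have arbitrarily small gain | 14 |
| All nonzero new updates can first be inadmissible | between 4,096 and 6,128 |
| Count suggested by the dimension $pq$ | 589,824 |

The value 4,096 comes from Theorem 3.5(c) with $(p',q')=(516,512)$.

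## 5 CONCLUSION

Frobenius orthogonality looks almost free when one counts dimensions, but its cost changes under a rank budget. For a linear layer with isotropic squared loss, its worst-case guarantee is perfect for fewer than $r$ earlier tasks, is asymptotic to $2/\sqrt k$ for $r\ll k\ll r^2$, and vanishes at $r(r+3)/2$ tasks. Greater layer width does not delay any of these events. Two questions remain open: the behavior on random task sequences, and the exact real saturation number for all shapes.

# APPENDIX

## A THE GUARANTEES AND THE TWO THRESHOLDS

We write $P_{\mathcal L}$ for the orthogonal projection onto $\mathcal L$, and $h_g(Y)$ for the sum of the $g$ largest squared singular values of $Y$.

### A.1 LOWER BOUNDS ON THE GAIN

**Lemma A.1.** *Let $\dim\mathcal L\le k$. For every $T$ and every integer $g\ge1$, there are $\Omega\in\mathcal L$ and $N\perp\mathcal L$ such that*

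$$\operatorname{rank}N\le g+s_k-1\qquad\text{and}\qquad2\langle N,T\rangle-\|N\|^2\ge h_g(T-\Omega).$$

**Proof.** Let $\mathcal Q=\{Q:0\preceq Q\preceq I,\ \operatorname{tr}Q\le g\}$. By Ky Fan's principle, $h_g(Y)=\max_{Q\in\mathcal Q}\operatorname{tr}(QYY^\top)$. The function $\Omega\mapsto h_g(T-\Omega)$ is therefore convex, and it is coercive on $\mathcal L$. Take a minimizer $\Omega$ and put $Y=T-\Omega$.

By Danskin's theorem, the subdifferential at $\Omega$ is the convex hull of the matrices $-2P_{\mathcal L}(QY)$ over the maximizers $Q$. The maximizers form a convex set, so one of them satisfies $QY\perp\mathcal L$. Hence the linear function $\operatorname{tr}(QYY^\top)$ attains the value $h_g(Y)$ at an extreme point $Q$ of the compact convex set $\{Q\in\mathcal Q:QY\perp\mathcal L\}$.

Let $f$ be the number of eigenvalues of $Q$ in $(0,1)$. Suppose that $f(f+1)/2>k+1$. Then there is a nonzero symmetric $Z$, supported on the span of the corresponding eigenvectors, with $\operatorname{tr}Z=0$ and $ZY\perp\mathcal L$. Both $Q\pm\epsilon Z$ are feasible for small $\epsilon$, which contradicts extremality. So $f\le s_k$.

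The number of unit eigenvalues of $Q$ is at most $g$, and at most $g-1$ if $f>0$. Thus $\operatorname{rank}Q\le g+s_k-1$. The matrix $N=QY$ satisfies $\langle N,T\rangle=\langle N,Y\rangle=h_g(Y)$ and $\|N\|^2=\operatorname{tr}(Q^2YY^\top)\le h_g(Y)$. $\square$

**Lemma A.2.** *Let $\mathcal L$ come from a history of length $k$ and width $m$. Let $T$ be a unit rank-one matrix, $t=\|P_{\mathcal L}T\|$, $g\ge2$ and $\theta=\min\{1,(g-1)/(km)\}$. Then every $\Omega\in\mathcal L$ satisfies*

$$t^2+h_g(T-\Omega)\ge\frac{2\sqrt\theta}{1+\sqrt\theta}.$$

**Proof.** Put $Y=T-\Omega$ and $c=\langle\Omega,T\rangle$, so that $c\le t\|\Omega\|$. We have $\operatorname{rank}Y\le km+1$ and $\sigma_1(Y)\ge|\langle Y,T\rangle|=|1-c|$. Therefore

$$h_g(Y)\ge\sigma_1^2+\theta(\|Y\|^2-\sigma_1^2)\ge(1-\theta)(1-c)^2+\theta(1-2c+\|\Omega\|^2).$$

Also $t^2+\theta\|\Omega\|^2\ge2\sqrt\theta\,t\|\Omega\|\ge2\sqrt\theta\,c$. Combining the two gives

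$$t^2+h_g(Y)\ge1-2(1-\sqrt\theta)c+(1-\theta)c^2.$$

The minimum of the right side over $c$ is $2\sqrt\theta/(1+\sqrt\theta)$. $\square$

**Proof of (3) and of the lower bound in Theorem 3.2(b).** The condition $k<r(r+3)/2$ is equivalent to $s_k\le r$. Under this condition, apply Lemma A.1 with $g=r-s_k+1$. Then $\Delta=P_{\mathcal L}T+N$ lies in $\mathcal F$. Its two parts are orthogonal, so

$$\operatorname{gain}(T)\ge t^2+h_g(T-\Omega).$$

If $s_k<r$, Lemma A.2 gives (3). In all cases $h_g\ge h_1\ge h_2/2$. Lemma A.2 with $g=2$ and $m=r$ then gives $\operatorname{gain}(T)\ge1/(1+\sqrt{kr})$. $\square$

### A.2 THE FIRST THRESHOLD

**Proof of Theorem 3.2(a).** Since $\mathcal L\subseteq\mathcal K$, the projections of the frozen directions span $\mathcal L$. Hence some combination $H$ of at most $k$ frozen directions has $P_{\mathcal L}H=P_{\mathcal L}T$. The matrix $N=T-H$ is orthogonal to $\mathcal L$ and has rank at most $k+1$. So $T\in\mathcal F$ whenever $k<r$.

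By monotonicity, it remains to treat $k=r$. Take $p=q=r+1$ and $M_i=E_{ii}$ for $i\le r$, each factored with one nonzero column, so that $\mathcal K=\mathcal L$. Let $T=\mathbf 1\mathbf 1^\top/(r+1)$ and $T'=T-P_{\mathcal L}T$. Every feasible $H+N$ satisfies

$$\|T-H-N\|\ge\|T'-N\|\ge\sigma_{r+1}(T').$$

The matrix $(r+1)T'=\mathbf 1\mathbf 1^\top-\operatorname{diag}(1,\dots,1,0)$ is invertible, as one sees by subtracting its last row from the others. So the gain is less than $1$. $\square$

### A.3 THE SECOND THRESHOLD

**Proof of the rest of Theorem 3.2.** By monotonicity we may take $k=r(r+3)/2$. Index rows and columns by $0,\dots,r$. For $\epsilon>0$, put

$$U=\operatorname{diag}(1,\epsilon,\dots,\epsilon),\qquad T=E_{00}.$$

Let $\mathcal L$ be the space of lower triangular matrices orthogonal to $U$. It has dimension $k$. Any $N\perp\mathcal L$ is a multiple of $U$ plus a strictly upper triangular matrix. If $\operatorname{rank}N\le r$, the multiple must be zero. Hence

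$$\langle N,U\rangle=\langle N,T\rangle=0\qquad\text{for every admissible }N. \tag{5}$$

*An orthogonal basis of low rank.* Put $W=\operatorname{diag}(-r\epsilon,1,\dots,1)$, $D=E_{11}-E_{22}$ and $c=\sqrt{r-2+r^2\epsilon^2}$. Take the following matrices:

- $E_{ab}$ for $a>b$ with $(a,b)\ne(2,1)$;
- an orthogonal basis, of size $r-2$, of the traceless diagonal matrices that vanish at $(0,0)$ and are orthogonal to $D$;
- $W+(D-cE_{21})$, $\ W-(D-cE_{21})$ and $\ cD+2E_{21}$.

These $k$ matrices lie in $\mathcal L$. They are pairwise orthogonal, where the pair involving $W$ uses $\|W\|^2=2+c^2$. Each is triangular with a zero diagonal entry, so each has rank at most $r$. They are our updates.

*Part (b).* Factor an update as $M=BA^\top$ with $r$ columns. The matrix $B^\top UA$ has trace $\langle M,U\rangle=0$. A traceless real quadratic form vanishes on every vector of some orthonormal basis: choose a unit null vector and recurse on its complement. So there is an orthogonal $O$ for which $O^\top B^\top UAO$ has zero diagonal.

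With the factors $(BO,AO)$, every frozen direction is orthogonal to $U$. Together with (5), this gives $\mathcal F\perp U$. Therefore

$$\operatorname{gain}(T)\le1-\frac{\langle T,U\rangle^2}{\|U\|^2}\le r\epsilon^2.$$

Letting $\epsilon\to0$ proves $\pi(k,r)=0$.

*Part (c).* Pad all matrices with zeros to size $p\times q$. Then (5) still holds, by restriction. A balanced factorization of $M$ satisfies $(BB^\top)^2=MM^\top$ and $(AA^\top)^2=M^\top M$. Hence $B_{0l}^2$ is at most the norm of row $0$ of $M$, and $A_{0l}^2$ is at most the norm of column $0$.

Row $0$ vanishes in all updates except the two involving $W$. In those two, row $0$ and column $0$ both have norm $r\epsilon$. So every frozen direction $\phi$ has $|\langle\phi,T\rangle|\le r\epsilon$. By (5), the objective in (1) at a point with adaptation $\Delta$ is at least

$$1+\|\Delta\|^2+(\lambda\alpha-2r\epsilon)\|S\|_1.$$

For $\epsilon<\lambda\alpha/(2r)$, this exceeds $1$ unless $S=0$ and $N=0$. At that point the objective equals $1$. $\square$

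## B THE SQUARE-ROOT LAW

Assume $k/r\to\infty$ and $k/r^2\to0$. Then $s_k=o(r)$ and $km/r\to\infty$, so (3) gives the lower bound in (4). We now prove the upper bound. All error terms below are uniform in $m$ and in the adaptation.

**I. Construction.** If $k-1$ is a prime congruent to $1$ modulo $4$, there is a symmetric $k\times k$ matrix $C$ with zero diagonal, off-diagonal entries $\pm1$ and $C^2=(k-1)I$ (Paley, 1933). By the prime number theorem for arithmetic progressions, the largest such order not exceeding $k$ is $(1-o(1))k$. By monotonicity, we may assume that $k$ is such an order. Set

$$n=km,\qquad\gamma=(r/m)^{1/4}k^{-3/4},\qquad x^2=\gamma/\sqrt m,\qquad F=\gamma\,C\otimes I_m.$$

Then $\eta:=\|F\|_{\rm op}\le(r/n)^{1/4}=o(1)$. Define

$$P=(I+F)^{1/2},\qquad Q=(I-F)^{1/2},\qquad B=\begin{pmatrix}x\mathbf 1^\top\\P\end{pmatrix},\qquad A=\begin{pmatrix}x\mathbf 1^\top\\Q\end{pmatrix}.$$

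Index the rows of $B$ and $A$ by $0,\dots,n$. Let $B_i$ and $A_i$ be the $i$-th blocks of $m$ columns, and let $T=E_{00}$.

Let $\phi_1,\dots,\phi_n$ be the frozen directions. Then $\|\phi_u\|^2=(1+x^2)^2$, and $\langle\phi_u,\phi_v\rangle=x^4-F_{uv}^2$ for $u\ne v$. Summing over a block and using $mx^4=\gamma^2$ gives

$$\langle\phi_u,M_i\rangle=\begin{cases}1+\beta&\text{if $u$ belongs to task $i$,}\\0&\text{otherwise,}\end{cases}\qquad\beta=2x^2+\gamma^2. \tag{6}$$

In particular, the updates are pairwise orthogonal. Also $B_i^\top B_i=A_i^\top A_i=I+x^2\mathbf 1\mathbf 1^\top$ and $mx^2=o(1)$. This proves the statement on singular values after Theorem 3.3.

**II. Removing Large Transfer Coefficients.** Let $\Delta=BDA^\top+N$ be feasible, with $D$ diagonal and $\|\Delta\|\le1$. By (2), we must bound $\Delta_{00}^2$.

Let $\Delta'$ and $N'$ be the submatrices obtained by deleting row and column $0$. Put

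$$X=P^{-1}\Delta'Q^{-1}=D+Z,\qquad Z=P^{-1}N'Q^{-1}.$$

Then $\operatorname{rank}Z\le r$ and $\|X\|\le\mu:=1/(1-\eta)$. By the Eckart–Young theorem, the entries of $D$ other than the $r$ largest in absolute value have sum of squares at most $\mu^2$.

Let $\ell=\lceil\sqrt{rk}\rceil$. At most $r+\ell$ entries of $D$ exceed $\mu/\sqrt\ell$ in absolute value. Let $\mathcal I$ be the set of tasks containing none of these entries, so that $|\mathcal I|=(1-o(1))k$. Let $\Pi$ be the coordinate projection onto their blocks, and let $\Pi^c=I-\Pi$.

**III. Summing the Remaining Constraints.** We have $\sum_{i\in\mathcal I}M_i=B\Pi A^\top$. By (6) and $N\perp\mathcal L$,

$$\langle\Delta,B\Pi A^\top\rangle=(1+\beta)\langle D,\Pi\rangle=(1+\beta)\langle X-Z,\Pi\rangle.$$

The left side equals $z\Delta_{00}+\xi+\langle X,(I+F)\Pi(I-F)\rangle$. Here

$$z=x^2m|\mathcal I|=(1-o(1))(rn)^{1/4},$$

and $\xi$ is the contribution of the other entries in row and column $0$. Rearranging gives

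$$z\Delta_{00}=\langle X,F\Pi F\rangle-(1+\beta)\langle Z,\Pi\rangle+\beta\langle X,\Pi\rangle-\langle X,F\Pi-\Pi F\rangle-\xi. \tag{7}$$

The last three terms are $o(\sqrt r)$:

- $|\xi|\le2x\sqrt{(1+\eta)n}=O((rn)^{1/8})$, and $rn\le r^2k=o(r^4)$.
- $|\beta\langle X,\Pi\rangle|\le\mu\beta\sqrt n=\mu\big(2(r/n)^{1/4}+\sqrt r/k\big)=o(1)$.
- $F\Pi-\Pi F=\Pi^cF\Pi-\Pi F\Pi^c$. Since $D$ is diagonal, $\Pi^cX\Pi$ and $\Pi X\Pi^c$ have rank at most $r$, and hence nuclear norm at most $\mu\sqrt r$. This term is thus at most $2\eta\mu\sqrt r$ in absolute value.

For the second term, let $R$ be the orthogonal projection onto the column space of $\Pi Z\Pi$. Then $R=\Pi R\Pi$ and $\operatorname{tr}R\le r$. Consequently,

$$\langle Z,\Pi\rangle=\langle Z,R\rangle=\langle X,R\rangle-\langle D,R\rangle,\qquad|\langle D,R\rangle|\le\frac{\mu r}{\sqrt\ell}=o(\sqrt r).$$

Since $\beta=o(1)$ and $|\langle X,R\rangle|\le\mu\sqrt r$, equation (7) reduces to

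$$z\Delta_{00}=\langle X,F\Pi F-R\rangle+o(\sqrt r).$$

Both $F\Pi F$ and $R$ are positive semidefinite, so their inner product is nonnegative. Hence

$$\|F\Pi F-R\|^2\le\|F\Pi F\|^2+\|R\|^2\le\eta^4n+r\le2r.$$

It follows that $\Delta_{00}^2\le(2+o(1))\,r/\sqrt{rn}=(2+o(1))\sqrt{r/(km)}$. This completes the proof of Theorem 3.3. $\square$

## C THE EARLIEST SATURATION

**I. High-Level Plan.** We first find $r(p+q-r)$ linear equations that exclude every nonzero complex matrix of rank at most $r$ (Section C.1). We then obtain this system as a limit of exactly orthogonal low-rank families, after a rescaling of rows (Section C.2). Excluding low rank is an open condition, so the nearby families are saturated.

**II. Notation.** Let $n=p-r$. Split a $p\times q$ matrix as $X=(X^{\rm top};X^{\rm bot})$, with $r$ and $n$ rows respectively. Let $X_j\in\mathbb C^q$ be the $j$-th row of $X^{\rm bot}$, written as a column. Indices range over $a,s\in[r]$, $b\in[q]$ and $j\in[n]$. We extend $\langle\cdot,\cdot\rangle$ bilinearly. Our constraint matrices are real, so orthogonality to them agrees with Hermitian orthogonality.

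### C.1 A MODEL SYSTEM

Draw the following real parameters independently:

- uniformly random orthonormal frames $Y_j=[y_{j1},\dots,y_{jr}]\in\mathbb R^{q\times r}$;
- standard Gaussian vectors $x_{ab}\in\mathbb R^n$ for $2\le a\le r$;
- standard Gaussian vectors $f_{ab}\in\mathbb R^q$ for $2\le a<r$;
- matrices $\Phi_b\in\mathbb R^{q\times r}$ with first column $e_b$ and standard Gaussian remaining columns.

Set $f_{rb}=e_b$. Almost surely, the entries of all $Y_j$ and $x_{ab}$ are nonzero, all $f_{ab}^\top y_{js}$ and $Y_{j'}^\top y_{js}$ are nonzero, and all $Y_j^\top\Phi_b$ are invertible.

For $a\ge2$, let $G_{ab}=x_{ab}f_{ab}^\top\in\mathbb R^{n\times q}$. Let $G_{1b}$ be the matrix whose $j$-th row is the transpose of

$$c_{bj}\,\Phi_b(Y_j^\top\Phi_b)^{-1}e_r,\qquad c_{bj}=(x_{rb})_j\,(y_{jr})_b\ne0.$$

Define $C_{js}\in\mathbb R^{r\times q}$ by $(C_{js})_{ab}=-e_j^\top G_{ab}\,y_{js}$. The choice of $G_{1b}$ ensures that

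$$\text{row $1$ of }C_{js}=\delta_{sr}\cdot(\text{row $r$ of }C_{js}). \tag{8}$$

Finally, let $\Psi_{js}$ be $C_{js}$ with its first row replaced by $y_{js}^\top$.

**Lemma C.1.** *Almost surely, the following hold.*

*(i) $\Psi_{js}Y_{j'}$ is invertible for all $s$ and all $j\ne j'$.*

*(ii) The only complex $X$ of rank at most $r$ that satisfies*

$$X^{\rm top}_{ab}+\langle G_{ab},X^{\rm bot}\rangle=0\ \ \text{for all }a,b,\qquad Y_j^\top X_j=0\ \ \text{for all }j \tag{9}$$

*is $X=0$.*

**Proof.** (i) For $a\ge2$, we have $(C_{js})_{ab}=-(x_{ab})_j\,f_{ab}^\top y_{js}$. As the $x_{ab}$ vary, the last $r-1$ rows of $\Psi_{js}$ therefore take arbitrary values. Moreover, $y_{js}^\top Y_{j'}\ne0$ and $Y_{j'}$ has rank $r$. So $\det(\Psi_{js}Y_{j'})$ is a nonzero polynomial in the $x_{ab}$.

(ii) A solution with $X^{\rm bot}=0$ is zero. We exclude all other solutions in two steps.

*Step 1: the equations with $a=r$ and the equations $Y_j^\top X_j=0$.* Let $\mathcal Z$ be the set of their solutions that have rank at most $r$ and $X^{\rm bot}\ne0$. We claim that $\dim\mathcal Z\le(r-1)q$ almost surely.

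For nonempty $I\subseteq[q]$ and $J\subseteq[n]$, let $\Sigma_{I,J}$ be the set of matrices of rank at most $r$ such that:

- the nonzero columns of $X^{\rm bot}$ are exactly those in $I$;
- the nonzero rows of $X^{\rm bot}$ are exactly those in $J$;
- $X^{\rm top}_{rb}=0$ for $b\notin I$.

These sets do not depend on the parameters, and they cover $\mathcal Z$.

Regard the $x_{rb}$ and $Y_j$ temporarily as unconstrained complex parameters. For a fixed $X\in\Sigma_{I,J}$, our equations impose exactly $|I|+r|J|$ independent affine conditions on them. By the fiber dimension theorem, generic parameters satisfy

$$\dim(\mathcal Z\cap\Sigma_{I,J})\le\dim\Sigma_{I,J}-|I|-r|J|.$$

This also holds almost surely for our parameters. Indeed, $\mathcal Z$ depends on $Y_j$ only through its column space, which has the same law as that of a real Gaussian matrix.

For $X\in\Sigma_{I,J}$, let $\rho$ be the rank of its last $n+1$ rows. These rows are supported on a $(|J|+1)\times|I|$ submatrix, and $1\le\rho\le\min(r,|J|+1)$. They contribute at most $\rho(|J|+1+|I|-\rho)$ dimensions.

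Modulo the span of these rows, the first $r-1$ rows form an $(r-1)\times(q-\rho)$ matrix of rank at most $r-\rho$. They contribute $(r-1)\rho+(r-\rho)(q-1)$ dimensions. Adding the two contributions and subtracting $|I|+r|J|$ gives

$$(r-1)q-(\rho-1)(q-|I|)-(r-\rho)(|J|+1-\rho)\ \le\ (r-1)q.$$

This proves the claim.

*Step 2: the remaining $(r-1)q$ equations.* Condition on the parameters used in Step 1, and fix $X\in\mathcal Z$. We show that each remaining equation fails at $X$ for almost all values of its own parameters.

For $1<a<r$, the quantity $x_{ab}^\top X^{\rm bot}f_{ab}$ is a nonconstant polynomial in $(x_{ab},f_{ab})$. For $a=1$, it suffices to show that the rational function

$$\Phi\ \longmapsto\ \sum_jc_{bj}\,X_j^\top\Phi\,(Y_j^\top\Phi)^{-1}e_r \tag{10}$$

is nonconstant on matrices $\Phi$ with first column $e_b$.

Fix $j$ with $X_j\ne0$. We choose a real $z\in\ker Y_j^\top$ such that $X_j^\top z\ne0$ and such that $Y_{j'}^\top[e_b,z]$ has rank two for every $j'\ne j$. A generic $z$ meets the first requirement, because $X_j$ is a nonzero vector in the complexification of $\ker Y_j^\top$. For the second, note that no nonzero $z\in\ker Y_j^\top$ is parallel to $e_b$. For one such $z$ chosen from $Y_j$ alone, the independent frames $Y_{j'}$ give rank two almost surely, as $r\ge2$. On this event, which does not depend on $X$, a generic $z$ meets the second requirement as well.

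Complete $[e_b,z]$ with $r-2$ generic columns to a matrix $\Phi^0$. Then $Y_{j'}^\top\Phi^0$ is invertible for $j'\ne j$. The second column of $Y_j^\top\Phi^0$ is zero. Its other columns, together with $e_r$, form a basis, because $Y_j^\top e_b$ has no zero entry.

Now replace the second column of $\Phi^0$ by $z+uy_{jr}$, and call the result $\Phi^u$. For $u\ne0$,

$$\Phi^u(Y_j^\top\Phi^u)^{-1}e_r=z/u+y_{jr}.$$

As $u\to0$, the $j$-th term of (10) is unbounded while the others stay bounded. So (10) is nonconstant.

We now impose the remaining equations one at a time, each with its fresh parameters. At each stage, choose one point on each irreducible component of the current solution set. Almost surely the next equation fails at all these points, so the dimension drops by at least one. After $(r-1)q$ stages, the solution set is finite. It is invariant under nonzero scaling and does not contain $0$, so it is empty. $\square$

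### C.2 MAKING THE SYSTEM ORTHOGONAL

**Proof of Theorem 3.5(a).** Fix parameters satisfying Lemma C.1 and the almost sure conditions above. We call the resulting matrices *base values*. We introduce real unknowns in a way that enforces the rank bound.

For each $(a,b)$, the unknowns are $\Gamma_{ab}\in\mathbb R^{n\times r}$ and a matrix $U_{ab}\in\mathbb R^{r\times q}$ whose last $r-a$ rows are zero. Let $R_{ab}\in\mathbb R^{r\times q}$ consist of the first $a$ rows of $U_{ab}$, followed by $r-a$ fixed rows. For $a=1$, the fixed rows are the last $r-1$ rows of $\Phi_b^\top$. For $1<a<r$, they all equal $f_{ab}^\top$. Put $G_{ab}=\Gamma_{ab}R_{ab}$. At the base point, $U_{ab}=E_{ab}$, and $\Gamma_{ab}$ is chosen to reproduce the base value of $G_{ab}$.

For each $(j,s)$, the unknowns are $\Psi_{js}\in\mathbb R^{r\times q}$ and $\Theta_{js}\in\mathbb R^{n\times r}$. Put $V_{js}=\Theta_{js}\Psi_{js}$. Let $C_{js}$ be $\Psi_{js}$ with its first row replaced by $\delta_{sr}$ times its last row. At the base point, $\Psi_{js}$ has its base value and $\Theta_{js}=e_je_1^\top$. Then $V_{js}=e_jy_{js}^\top$, and $C_{js}$ has its base value by (8).

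For real $t$, define

$$M_{ab}=(U_{ab};\ tG_{ab}),\qquad M'_{js}=(tC_{js};\ V_{js}).$$

There are $rq+rn=r(p+q-r)$ of these matrices. Their rows lie in the row spaces of $R_{ab}$ and $\Psi_{js}$ respectively, so all have rank at most $r$. They are pairwise orthogonal provided that

$$\langle U_{ab},U_{a'b'}\rangle+t^2\langle G_{ab},G_{a'b'}\rangle=0, \tag{11}$$

$$\langle V_{js},V_{j's'}\rangle+t^2\langle C_{js},C_{j's'}\rangle=0, \tag{12}$$

$$\langle U_{ab},C_{js}\rangle+\langle G_{ab},V_{js}\rangle=0, \tag{13}$$

with one equation for each unordered pair of distinct matrices. The base point solves this system at $t=0$. We check that the differential in the unknowns is surjective there.

*Equations (13).* Varying row $j$ of $\Gamma_{1b}$ changes only the $r$ equations indexed by $(1b;js)$, $s\in[r]$. It does so through the invertible matrix $\Phi_b^\top Y_j$. For $a\ge2$, varying entry $(a,b)$ of $\Psi_{js}$ leaves $V_{js}$ fixed. It changes equation $(ab;js)$ at unit rate, and the only other equation it can change is $(1b;js)$. So the image contains all coordinates in (13), and we may work modulo them.

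*Equations (11).* Order a given pair so that $a'\le a$, and vary entry $(a',b')$ of $U_{ab}$. This changes the equation of that pair at unit rate. It changes no other equation in (11) or (12).

*Equations (12).* If $j=j'$, vary the first row of $\Psi_{js}$ in the direction $y_{js'}^\top$. Among (11) and (12), this changes only the equation of the pair $(js;js')$. If $j\ne j'$, vary row $j'$ of $\Theta_{js}$. Among (11) and (12), this changes only the equations $(js;j's')$, $s'\in[r]$. It does so through $\Psi_{js}Y_{j'}$, which is invertible by Lemma C.1(i).

By the implicit function theorem, the system (11)–(13) has real solutions for all small $t$, and they converge to the base point as $t\to0$.

Suppose that, along a sequence of nonzero $t\to0$, the resulting family is orthogonal to a nonzero complex $N$ of rank at most $r$. Put $X=(N^{\rm top}/t;\ N^{\rm bot})$, rescaled to unit norm. Then $\operatorname{rank}X\le r$, and

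$$\langle U_{ab},X^{\rm top}\rangle+\langle G_{ab},X^{\rm bot}\rangle=0,\qquad t^2\langle C_{js},X^{\rm top}\rangle+\langle V_{js},X^{\rm bot}\rangle=0.$$

A limit point of these matrices $X$ has unit norm, has rank at most $r$, and solves (9). This contradicts Lemma C.1(ii). The family is therefore saturated for all sufficiently small $t\ne0$. $\square$

### C.3 LOWER BOUNDS ON THE SATURATION NUMBER

These arguments are standard. See Cubitt et al. (2008) for the complex case and Xu (2018) for the use of odd degree.

**Proof of Theorem 3.5(b) and (c).** The nonzero complex $p\times q$ matrices of rank at most $r$ define an irreducible projective variety. It has dimension $r(p+q-r)-1$ and degree

$$\prod_{i=1}^r\prod_{j=1}^{q-r}\frac{p-r+i+j-1}{i+j-1} \tag{14}$$

(Harris, 1992, Proposition 12.2 and Example 19.10). Fewer than $r(p+q-r)$ hyperplanes have a common point on this variety. Together with (a), this determines $J_{\mathbb C}$.

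The real matrices supported on $r$ fixed rows, or on $r$ fixed columns, form linear spaces of dimensions $rq$ and $rp$. All their members have rank at most $r$. This gives $J_{\mathbb R}\ge r\max(p,q)$ and completes (b).

For (c), restrict to matrices supported on a $p'\times q'$ submatrix, and consider (14) for that shape. Each denominator is less than $q'$, while $p'-r$ is divisible by a power of two that is at least $q'$. So each numerator has the same $2$-adic valuation as its denominator, and the degree is odd.

A generic real system of $r(p'+q'-r)-1$ homogeneous linear equations thus meets the variety in an odd number of points. Non-real points occur in conjugate pairs, so one point is real. By compactness of the unit sphere, every real system with at most that many equations has a nonzero real solution of rank at most $r$. $\square$

## D LIMITATIONS

Our results are worst-case statements about one layer. They do not show that the benchmarks of Le et al. (2026) contain hard sequences, and they do not bound retrieval error. The lower bounds on the gain concern the global optimum without the transfer penalty, and we do not analyze gradient descent.

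The unpenalized hard instances of width $r$ use particular factorizations, which (1) permits but does not force. Theorem 3.2(c) covers all balanced factorizations, and the width-one instances involve no such choice.

Finally, we assume exact orthogonality. This matters for the second threshold, whose target is nearly orthogonal to every earlier update. Soft penalties need a separate analysis.
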